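# Contextual Pricing on a Discrete Grid under Proportional Hazards with Hidden Customer Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dynamic pricing over $T$ rounds with $K$ admissible prices, when valuations follow a Cox model in which every customer has an unobserved baseline of her own. The baselines are independent of the contexts and otherwise arbitrary, which covers every frailty distribution and any number of latent segments. Contexts are i.i.d. with an unknown law, and log hazard ratios are at most $\log^2T$ in absolute value. If the log hazard ratio lies in a known class of at most $e^H$ functions, we obtain regret $T^{o(1)}\min\{\sqrt{KHT},H^{1/3}T^{2/3}\}$, and on an equally spaced grid some class requires this rate. If it is linear in $d\le T^{2/7}$ covariates, with polynomially bounded norms, and demand is Lipschitz in the price, the minimax regret on an equally spaced grid is
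$$\min\{\sqrt{KdT},\ d^{1/6}T^{2/3}\}$$
up to a factor $T^{o(1)}$. Thus, for $K=T^\gamma$ and $d=T^a$, discreteness lowers the regret exponent exactly when $\gamma<(1-2a)/3$. Our policy is not computationally efficient.

## 1 Introduction

In contextual dynamic pricing, a seller sees a context $X_t$, posts a price $P_t$, and learns only the purchase indicator $Y_t=\mathbb 1\{V_t>P_t\}$, where $V_t$ is the customer's valuation. Choi et al. [6] proposed the Cox proportional hazards (PH) model for this problem:
$$\mathbb P(V_t>p\mid X_t=x)=S_0(p)^{\exp(x^\top\beta)}.$$
Kim, Choi and Chae [14] studied it when prices lie on a grid of $K\asymp T^\gamma$ points. They state the regret bound $\widetilde O(\min\{\sqrt{KT},T^{2/3}\}+\sqrt{dT})$, so that a sparse grid helps when $\gamma<1/3$.

This gain rests on a strong restriction: all customers share one baseline $S_0$, so each price carries one unknown number. A linear valuation model absorbs an omitted independent covariate into its noise. The PH model does not, since a mixture of PH models is generally not a PH model. This is the classical problem of frailty, or unobserved heterogeneity [17, 20, 11]. It matters for pricing, because three latent segments can already give Cox-based policies linear regret (Example 2.1).

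We therefore let each customer have a hidden type $\omega$ with an arbitrary baseline $S_\omega$:
$$\mathbb P(V_t>p\mid X_t=x)=\mathbb E_\omega\big[S_\omega(p)^{\exp(z^*(x))}\big].\tag{1}$$
We call $z^*$ the *score*. Each price now carries an unknown function of an unknown score, and the optimal price need not be monotone in the score. General contextual bandit bounds give only $T^{3/4+o(1)}$ on dense grids.

We determine how much of the benefit of discrete prices survives. The following results assume i.i.d. contexts and $|z^*|\le\log^2T$, and hold up to factors $T^{o(1)}$. The lower bounds are for equally spaced grids.

- **General scores.** If $z^*$ lies in a class of at most $e^H$ functions, regret $\min\{\sqrt{KHT},H^{1/3}T^{2/3}\}$ is achievable, and it is optimal in the worst case over classes. The exponents of $K$ and $T$ are those of pricing without contexts. We need no density for the contexts, no identifiability and no unique optimal price.
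- **Linear scores.** For $z^*(x)=x^\top\beta^*$ with norms at most $T$, dimension $d\le T^{2/7}$ and Lipschitz demand, the dense-grid rate improves to $d^{1/6}T^{2/3}$. The reason is that checking a fitted demand curve has sample cost proportional to $\sqrt d$, while fitting one has cost proportional to $d$.
- **A contextual lower bound.** For linear scores and $d\le\sqrt T$, every policy incurs $\min\{\sqrt{KdT},d^{1/6}T^{2/3}\}$. On sparse grids, $K$ and $d$ therefore multiply.

**Table 1:** Regret bounds, omitting factors $T^{o(1)}$. The assumptions differ between rows.

| Method | Model | Up[per bound] | Lower bound |
|---|---|---|---|
| [6] | PH | $dT^{2/3}$ | in $T$ |
| [14] | PH | $\min\{\sqrt{KT},T^{2/3}\}+\sqrt{dT}$ | without contexts |
| [9, 19], applied to Section 2.3 | (1) | $\min\{\sqrt{K(K+H)T},\ T^{3/4}+H^{1/3}T^{2/3}\}$ | none |
| Theorem 5.2 | (1) | $\min\{\sqrt{KHT},H^{1/3}T^{2/3}\}$ | in $K,H,T$ |
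| Theorem 5.3 | (1), linear, Lipschitz, $d\le T^{2/7}$ | $\min\{\sqrt{KdT},d^{1/6}T^{2/3}\}$ | in $K,d,T$ |

Section 2 sets up the model, and Section 3 gives the estimation tools. Section 4 describes the policy, Section 5 bounds its regret, and Section 6 lists limitations. Proofs are in the appendices.

### 1.1 Notation

Let $\ell=\log T$ and $\Xi=\exp(\sqrt{\ell\log\ell})$, so that $\Xi=T^{o(1)}$. We write $a\preceq b$ if $a\le\Xi^Cb$ for a constant $C$. Constants are absolute, except that they may depend on $L_0$ where (A3) below is assumed. Throughout, $T$ exceeds a sufficiently large constant, and $o(1)$ refers to $T\to\infty$. For a set $D$ of contexts, $\mathbb P(D)$ means $\mathbb P(X\in D)$.

### 1.2 Related works

The exponent $2/3$ for pricing without contexts is due to Kleinberg and Leighton [15]. The closest works are [6, 14]. Appendix E of [14] discusses misspecification informally. Recent results for linear valuations with unknown noise include [21, 10]. Lykouris et al. [18] study hidden linear buyer types, with bounds that grow with the number of types. None of these models contains (1).

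Regression-based contextual bandit algorithms [9, 19] pay for the product of the number of actions and the entropy of the model, and here both grow with $K$. For fixed $d$ and bounded parameters, one can instead expand demand in monomials of $x$ and use a linear bandit algorithm [7]. This gives the right exponent of $T$, but at a cost of $(\log T)^{O(d)}$. The difficulty addressed here is growing dimension and general score classes.

Several of our tools have known origins:

- Exploring inversely to estimated gaps goes back to [1].
- Lemma 3.1 adapts the crossing argument behind Davenport–Schinzel sequences [8], using shifted dyadic grids as in [5]. Lemma 3.2 uses barycentric spanners [2].
- Lemma 3.4 combines the monotonicity argument of the Isotron [13] with quadratic estimates of signal strength [16]. Our halving scheme comes from collaborative learning [4].
- The lower bound involves a streaming analogue of active testing [3].

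## 2 Preliminaries

### 2.1 Basic setup

Prices lie in a known set $\mathcal G\subset(0,1]$ of size $K\ge2$, and $T$ is known. Let $f_p^*(x)=\mathbb P(V>p\mid X=x)$, and define
$$\Delta_p(x)=\max_{p'\in\mathcal G}p'f^*_{p'}(x)-pf_p^*(x),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{P_t}(X_t).$$

To *thin* the grid to size $K'$, keep the smallest price in each interval $((i-1)/K',i/K']$. Demand is nonincreasing in the price, so thinning costs at most $T/K'$ in regret.

### 2.2 Proportional hazards with hidden types

A *link* is a function $G(z)=\mathbb E\exp(-We^z)$, where $W$ is a random variable in $[0,\infty]$. Model (1) gives $f^*_p(x)=G^*_p(z^*(x))$, where $G_p^*$ is the link with $W=-\log S_\omega(p)$. We use the following assumptions.

**(A1)** The pairs $(X_t,V_t)$ are i.i.d. and satisfy (1). The laws of $X$ and of the random baseline $S_\omega$ are arbitrary and unknown.

**(A2)** $|z^*(X)|\le\ell^2$ almost surely, and one of the following holds with $1\le H\le T$.

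- **(F)** $z^*$ belongs to a known class of at most $e^H$ functions.
- **(L)** $z^*(x)=x^\top\beta^*$ on $\mathbb R^d$, with $\|X\|_2\le T$ and $\|\beta^*\|_2\le T$. In this case $H=d$.

**(A3)** $|G_p^*(z)-G^*_{p'}(z)|\le L_0|p-p'|$ for all $z$ and all $p,p'\in\mathcal G$, with $L_0$ known.

Among the upper bounds, only Theorem 5.3 needs (A3). Classical frailty is the case $S_\omega=S_0^{W}$. It satisfies (A3) for every law of $W$ when $S_0$ is Lipschitz and bounded away from 0 and 1, as in [14].

**Example 2.1.** Let $\mathcal G=\{1/2,1\}$, let $X$ be uniform on $[-2,2]$, and let $z^*(x)=x$. Three types have probabilities $3/35$, $16/35$ and $16/35$. Their baselines at the two prices are $(1,1)$, $(1/4,1/4)$ and $(1/2,0)$.

With $y=2^{-e^x}$, the high price earns $(4y-1)(4y-3)/70$ more than the low price. So it is optimal at both ends of $[-2,2]$ but not in the middle. With a fixed tie-breaking rule, the greedy price of any PH model with a linear score is a threshold function of $x$. Hence any policy that mixes such prices with uniform exploration has linear regret.

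### 2.3 A finite model class

Let $B=\ell^2+1$. Divide $[-B,B]$ into $J=\lceil2B\Xi\rceil$ equal *pieces*, and put $s=\lceil10\ell/\log\Xi\rceil$. Then $J\preceq1$, and $(C\ell)^s\preceq1$ for every constant $C$.

**Lemma 2.2.** *Let $G$ be a link.*

1. *$G$ is 1-Lipschitz, and on each piece it is within $T^{-10}$ of a polynomial of degree at most $s$.*
2. *$\widetilde G(z)=G(z)-T^{-6}z$ is strictly decreasing, and $\log|\widetilde G'|$ is $\lambda$-Lipschitz with $\lambda=1+7\ell$.*

*Moreover, there is a set $\mathcal L$ of links with $\log|\mathcal L|\preceq1$ that approximates every link within $T^{-5}$ on $[-B,B]$.*

Let $\mathcal Z$ be the class in (F), or the scores given by a $T^{-6}$-net of coefficients in (L). Clip all scores to $[-B,B]$. A *model* $f$ consists of a score $z\in\mathcal Z$ and links $G_p\in\mathcal L$, with $f_p(x)=G_p(z(x))$. When (A3) is used, we also require $|G_p-G_{p'}|\le L_0|p-p'|+2T^{-5}$ on $[-B,B]$. The set $\mathcal M$ of models satisfies
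$$\log|\mathcal M|\preceq K+H,\qquad \log|\mathcal Z\times\mathcal L|\preceq H.$$

Some model is almost surely within $2T^{-5}$ of the true demand, and clipping does not affect its score. Replacing the truth by that model changes the regret of any policy by $O(T^{-3})$, by coupling. For the upper bounds we therefore take $f^*$ to be this model.

## 3 Estimation under i.i.d. sampling

Regression controls the average error of each price separately. Pricing needs control of the largest error among the near-optimal prices at each context. The first two lemmas connect these quantities.

For a model $\widehat f$, let $\widehat\Delta_p$ denote its gaps. A *rectangle* is a product $A\times D$ of a nonempty set of prices and a set of contexts.

**Lemma 3.1 (Covering by rectangles).** *There is $M_0=\Xi^{O(1)}$ such that, for every $\widehat f\in\mathcal M$, $g\ge1/T$ and $\mathcal G'\subset\mathcal G$, some family of rectangles $A\times D$ with $A\subset\mathcal G'$ has the following properties.*

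1. *It covers all pairs $(p,x)$ with $p\in\mathcal G'$ and $\widehat\Delta_p(x)\le g$.*
2. *$\widehat\Delta_p(x)\le M_0g$ on each rectangle.*
3. *Each price and each context occurs in at most $M_0$ rectangles.*

We measure errors at scale $g$ by $\psi_g(u)=\min\{|u|,u^2/g\}$. This function is 2-Lipschitz and increasing in $|u|$, and
$$\psi_g\Big(\sum_{i=1}^ku_i\Big)\le k^2\sum_{i=1}^k\psi_g(u_i),\qquad |u|\le\frac g{100}+100\,\psi_g(u).\tag{2}$$

**Lemma 3.2 (Exchanging maximum and expectation).** *For $f\in\mathcal M$, $g>0$ and any rectangle $A\times D$,*
$$\mathbb E\Big[\mathbb 1_D\max_{p\in A}\psi_g(f_p-f_p^*)\Big]\preceq\max_{p\in A}\mathbb E\big[\mathbb 1_D\psi_g(f_p-f_p^*)\big]+T^{-10}.$$

We also use the standard bound for least squares.

**Lemma 3.3.** *Suppose responses lie in $[0,1]$, and the regression function belongs to a class of $N$ functions with values in $[0,1]$. Least squares on $n$ i.i.d. observations has mean squared estimation error $O(\log(NT)/n)$ with probability at least $1-T^{-5}$.*

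The next lemma checks a predictor at noise level $\sqrt d/(n\pi)$, where fitting it from the same data would have noise level $d/(n\pi)$.

**Lemma 3.4 (Checking a fit).** *Assume (L). Fix a price $p$, a set $D$, a predictor $y(x)\in[0,1]$, a number $\pi\in(0,1]$ and an integer $n\le T$. In each round with $X\in D$, suppose that the round is independently selected with probability $\pi$, in which case $p$ is posted. Put*
$$e=\mathbb 1_D(f_p^*-y),\qquad \tau=\frac{\sqrt d}{n\pi}.$$
*From $\Xi^{O(1)}$ blocks of $n$ rounds one can compute $Q\ge0$ such that, with probability at least $1-T^{-5}$,*
$$Q\preceq\mathbb Ee^2+\tau,\qquad(\mathbb E|e|)^2\preceq\mathbb P(D)\big(Q+\tau+\sqrt d\,\pi\,\mathbb Ee^2\big).\tag{3}$$

## 4 Proposed algorithm

The policy has two variants.

- **Variant I** uses $K'=\lceil(T/H)^{1/3}\rceil$.
- **Variant II** assumes (L), (A3) and $d\le T^{2/7}$. It uses $K'=\lceil(T/\sqrt d)^{1/3}\rceil$, so that $d\le K'$.

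If $K>K'$, thin the grid. In this section and in Lemma 5.1, $\mathcal G$, $K$, $\mathcal M$ and the gaps refer to the thinned grid. Put $\Gamma=HK$ in Variant I and $\Gamma=\sqrt dK'$ in Variant II. In both cases $K+H\le2\Gamma$.

Epoch $l=0,1,\ldots$ has accuracy $\epsilon=2^{-l}$ and starts from a model $\widehat f$. It consists of a fixed number $\Xi^{O(1)}$ of blocks, each of length
$$n=\lceil\Xi^{C_0}\Gamma/\epsilon^2\rceil,$$
where $C_0$ is a large constant.

**Rectangles.** For each *level* $g\in\{\epsilon,2\epsilon,\ldots,1\}$, choose $\mathcal G_g\subset\mathcal G$ and a map $p\mapsto p^g\in\mathcal G_g$ such that
$$|p-p^g|\le g/100,\qquad\|f_p-f_{p^g}\|_\infty\le g/100\quad\text{for all }f\in\mathcal M.\tag{4}$$
Variant I takes $p^g=p$. Variant II takes a net with $|\mathcal G_g|=O(1/g)$, which (A3) permits.

Apply Lemma 3.1 to $\mathcal G_g$ with threshold $2g$. Let $\mathcal R$ collect the resulting rectangles $R=A_R\times D_R$, each labelled by its level $g_R$. For some $M=\Xi^{O(1)}$, each price and each context occurs in at most $M$ members of $\mathcal R$, and $\widehat\Delta\le Mg_R$ on $R$.

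**Pricing policy.** A block is specified by subsets $A_R'\subset A_R$. On seeing $x$, the seller selects at most one *task* $(R,p)$ with $x\in D_R$ and $p\in A_R'$. Each such task has probability
$$\pi_R=\frac{\epsilon}{Mg_R|A_R'|},\tag{5}$$
and these probabilities sum to at most one. If $(R,p)$ is selected, she posts $p$. Otherwise she posts a price that is optimal under $\widehat f$.

**Fitting.** Each task receives a predictor $\bar f_{R,p}$. Call $R$ *fine* if Variant II is used and $g_R\le\epsilon\sqrt d$. Call it *coarse* otherwise.

For coarse rectangles, run one block with $A_R'=A_R$. Fit each task separately, by least squares over $\mathcal Z\times\mathcal L$ on its own rounds.

For fine rectangles, start from $A_R'=A_R$, with the coarse sets empty. Repeat the following stage $\lceil\log_2K\rceil+1$ times.

1. Run one block, and fit a single $\widetilde f\in\mathcal M$ by least squares on all selected rounds.
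2. On fresh blocks, compute for every task the statistic $Q_{R,p}$ of Lemma 3.4 with $y=\widetilde f_p$.
3. From each $A'_R$, retire the $\lceil|A_R'|/2\rceil$ prices with the smallest $Q_{R,p}$. For these prices set $\bar f_{R,p}=\widetilde f_p$.

**Projection.** These predictors may use many different scores. To return to a single score, define
$$\mathcal E(f)=\sum_{R\in\mathcal R}\max_{p\in A_R}\mathbb E\big[\mathbb 1_{D_R}\psi_{g_R}(f_p-\bar f_{R,p})\big].$$
Run one last block with all $A_R'$ empty. Let $\mathcal E_n$ be $\mathcal E$ with expectations replaced by averages over the contexts of this block.

> **Algorithm 1**
>
> Thin the grid if $K>K'$, and choose any $\widehat f\in\mathcal M$.
>
> For $l=0,1,\ldots$, until time $T$:
> 1. Construct $\mathcal R$ from $\widehat f$.
> 2. Post prices according to (5), and obtain the predictors $\bar f_{R,p}$.
> 3. Replace $\widehat f$ by a minimizer of $\mathcal E_n$ over $\mathcal M$.

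## 5 Regret analysis

### 5.1 Regret upper bounds

Call a model $f$ *$\epsilon$-accurate* if there is a function $u\ge0$ with $\mathbb Eu(X)\le\epsilon$ such that
$$|f_p-f_p^*|\le\Delta_p/4+u\quad\text{for every }p\in\mathcal G.$$
Every model is 1-accurate.

**Lemma 5.1.** *Assume (A1), (A2) and the conditions of the chosen variant. Suppose an epoch starts from an $\epsilon$-accurate model and finishes by time $T$. Then its output is $\epsilon/2$-accurate with conditional probability at least $1-T^{-4}$.*

**Theorem 5.2 (General scores).** *Under (A1) and (A2), on any grid of $K$ prices, Variant I satisfies*
$$\mathrm{Reg}(T)\le\Xi^C\min\{\sqrt{KHT},\ H^{1/3}T^{2/3}\}.$$

**Theorem 5.3 (Linear scores).** *Assume (A1)–(A3) with (L), and let $d\le T^{2/7}$. On any grid of $K$ prices, use Variant I if $K\le(T/d^2)^{1/3}$ and Variant II otherwise. Then*
$$\mathrm{Reg}(T)\le\Xi^C\min\{\sqrt{KdT},\ d^{1/6}T^{2/3}\}.$$

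### 5.2 Regret lower bounds

**Theorem 5.4.** *Let $\mathcal G=\{1/2+k/(2K):1\le k\le K\}$ with $K\ge2$. There is an absolute constant $c>0$ for which the following hold.*

1. *For $1\le H\le T$, there is a class of at most $e^H$ scores such that every policy has, on some instance with a score in this class,*
$$\mathrm{Reg}(T)\ge c\,\ell^{-2}\min\{\sqrt{KHT},\ H^{1/3}T^{2/3}\}.$$
2. *For $1\le d\le\sqrt T$, every policy has, on some instance satisfying (L),*
$$\mathrm{Reg}(T)\ge c\,\ell^{-4}\min\{\sqrt{KdT},\ d^{1/6}T^{2/3}\}.$$

*All these instances satisfy (A1)–(A3) with $L_0=1$.*

In the instances for part 2, only one narrow range of prices responds to the context. It beats a known safe price on a hidden halfspace of probability about $d^{-1/2}$. At this probability, detecting the response is as hard as estimating the halfspace.

Together, Theorems 5.3 and 5.4 determine the minimax exponent on this grid, under (A1)–(A3) with (L) and $L_0\ge1$. For $K\asymp T^\gamma$ and $d=\lfloor T^a\rfloor$ with $0\le a\le2/7$, it is
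$$\min\Big\{\frac{1+a+\gamma}2,\ \frac23+\frac a6\Big\}.$$

## 6 Discussion

Algorithm 1 searches an exponentially large class, and its analysis uses i.i.d. contexts. The factor $\Xi^C$ exceeds every power of $\log T$, so our sharpness statements concern polynomial exponents.

For linear scores, we have not determined the dense-grid rate when $d>T^{2/7}$ or when (A3) fails. The linear lower bound uses scores as large as $\log^2T$ and general random baselines. We do not claim it for fixed norm bounds, for scalar frailty, or for the PH model without hidden types.

# Appendix

Appendix A proves the approximation and estimation lemmas, and Appendix B combines them into the upper bounds. Appendix C proves the lower bounds and is independent of the other two.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.2

A link is analytic and bounded by one on the strip $|\operatorname{Im}z|<\pi/2$. By Cauchy's estimate, its Taylor coefficients at any real point have absolute value at most one. Hence $|G'|\le1$, and the Taylor polynomial of degree $s$ at the centre of a piece has error at most $2(2\Xi)^{-s-1}\le T^{-10}$.

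To obtain $\mathcal L$, round the $J(s+1)$ coefficients to multiples of $T^{-7}$, and keep one link for each pattern that occurs.

For part 2, put $y=We^z$. Then $|G'|=\mathbb E[ye^{-y}]$ and $|G''|\le\mathbb E[y(1+y)e^{-y}]$. Splitting at $y=7\ell$ gives
$$|G''|\le\lambda|G'|+7\ell\lambda T^{-7}\le\lambda|\widetilde G'|.\qquad\square$$

### A.2 Proof of Lemma 3.1

The estimated revenues $\widehat r_p=p\widehat f_p$ depend on $x$ only through the score of $\widehat f$. So it suffices to construct sets of score values. We may treat each piece separately, at a cost of a factor $J$. Rescale the piece to $[0,1]$. Each $\widehat r_p$ is then 1-Lipschitz and within $T^{-10}$ of a polynomial of degree at most $s$.

*Separation.* Let $h=\lceil\log_2T\rceil$ and $N=2h+1$. Call $z$ good for the shift $i\in\{0,\ldots,N-1\}$ if $2^k(z+i/N)$ is at distance at least $1/(2N)$ from the integers for all $0\le k\le h$.

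Since $N$ is odd, for fixed $k$ these $N$ numbers are equally spaced modulo one. Each $k$ therefore excludes at most one shift, and every $z$ is good for some shift.

At a cost of a further factor $2N$, fix a shift and one of the two unit intervals that can contain $z+i/N$. Work in the shifted coordinate, with the dyadic tree of depth $h$ on this interval. Let $\Omega_p$ be the set of good points in it where $\widehat\Delta_p\le g$.

*Construction.* Fix $p\in\mathcal G'$, and descend the tree through the intervals that meet $\Omega_p$. The *signature* $\sigma$ of an interval $I$ is the set of depths $k\ge1$ at which the sibling of the depth-$k$ ancestor of $I$ also meets $\Omega_p$. Here $I$ counts as its own ancestor. Stop when $|\sigma|=s+1$ or when depth $h$ is reached.

The stopped intervals cover $\Omega_p$. Every path has at most $s+1$ branchings, so there are at most $2^{s+1}$ of them.

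For each pair $(I,\sigma)$, let $A$ be the set of prices that stop at $I$ with signature $\sigma$, and let $D=I\cap\bigcup_{p\in A}\Omega_p$. Property 1 holds by construction. Each point lies in at most $(h+1)^{s+2}$ of the sets $D$, so property 3 holds as well.

*Gaps on a rectangle.* Take $p,p'\in A$, and put $\varphi=\widehat r_p-\widehat r_{p'}$. Then $\varphi\ge-g$ on $\Omega_p$ and $\varphi\le g$ on $\Omega_{p'}$. By continuity, the segment between any point of $\Omega_p$ and any point of $\Omega_{p'}$ contains a point where $|\varphi|\le g$.

If $I$ has depth $h$, it follows that $|\varphi|\le g+2/T\le3g$ on $D$.

Otherwise $|\sigma|=s+1$. For each $k\in\sigma$, the sibling at depth $k$ contains a point $y_k$ with $|\varphi(y_k)|\le g$. This point lies between two good points of the sibling, so it is at distance at least $2^{-k}/(2N)$ from the sibling's endpoints. Thus, for $z\in D$ and distinct $k,k'\in\sigma$,
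$$|z-y_{k'}|\le2^{1-k'},\qquad|y_k-y_{k'}|\ge\frac{2^{-\min\{k,k'\}}}{2N}.$$
Every Lagrange basis polynomial for the nodes $(y_k)$ is therefore at most $(4N)^s$ in absolute value on $D$. Interpolating the polynomial approximation of $\varphi$ gives
$$|\varphi|\le(s+1)(4N)^s(g+2T^{-10})+2T^{-10}\preceq g\quad\text{on }D.$$
Each $z\in D$ has some $p'\in A$ with $\widehat\Delta_{p'}(z)\le g$. Hence $\widehat\Delta_p(z)\preceq g$, which is property 2. $\square$

### A.3 Proofs of Lemmas 3.2 and 3.3

Let $z$ and $z^*$ be the scores of $f$ and $f^*$. The functions $u(z(x))+u^*(z^*(x))$, where $u$ and $u^*$ are polynomials of degree at most $s$ on each piece, form a space of dimension at most $2J(s+1)$. Each $f_p-f_p^*$ is within $2T^{-10}$ of an element $e_p$ of this space.

Among $\{e_p:p\in A\}$, choose a basis $e_{p_1},\ldots,e_{p_k}$ of their span with the largest absolute determinant. By Cramer's rule, every $e_p$ has coefficients in $[-1,1]$ in this basis. Then (2) gives, pointwise,
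$$\max_{p\in A}\psi_g(e_p)\le k^2\sum_{i=1}^k\psi_g(e_{p_i}).$$
Integrate over $D$, and use $k\preceq1$ and the Lipschitz property of $\psi_g$. This proves Lemma 3.2.

For Lemma 3.3, the excess squared loss of a fixed function is bounded by one in absolute value, and its variance is at most four times its mean. Bernstein's inequality and a union bound give the claim. $\square$

### A.4 Proof of Lemma 3.4

*Test spaces.* Divide $[-B,B]$ into $\lceil2B\lambda\rceil$ equal windows. For $G\in\mathcal L$, partition $D$ into cells as follows. Two outer cells contain the points where $y(x)$ lies above, or below, $\widetilde G([-B,B])$. Elsewhere put $\zeta(x)=\widetilde G^{-1}(y(x))$, and form one cell for each window containing $\zeta(x)$.

Let $\mathcal W_G$ consist of the functions that vanish off $D$, are constant on each outer cell, and on every other cell are linear combinations of $\zeta$ and the coordinates of $x$. Then $\dim\mathcal W_G\preceq d$.

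*The true link detects the error.* Take $G=G_p^*$. Let $\nu$ be an empirical measure of contexts, and let $\Pi$ be the projection onto $\mathcal W_G$ in $L^2(\nu)$. We claim that
$$\|e\|_{L^1(\nu)}\preceq\sqrt{\nu(D)}\,\big(\|\Pi e\|_{L^2(\nu)}+T^{-5}\big).\tag{6}$$
Put $\widetilde e=\mathbb 1_D(\widetilde G(z^*)-y)$ and $\sigma=\|\Pi\widetilde e\|_2$. We have $|\widetilde e-e|\le T^{-5}\mathbb 1_D$, and the number of cells is $\preceq1$. So it suffices to show $\int_E|\widetilde e|\,d\nu\preceq\sigma\sqrt{\nu(D)}$ for each cell $E$. On an outer cell this is immediate, because $\widetilde e$ has constant sign there.

On any other cell, let $t=\mathbb 1_E(\zeta-z^*)$. The score is linear, so $t\in\mathcal W_G$. Since $\widetilde G$ is decreasing, $t$ and $\widetilde e$ have the same sign on $E$. Therefore
$$\int|\widetilde e||t|\,d\nu\le\sigma\|t\|_2.\tag{7}$$
Let $\kappa$ be the value of $|\widetilde G'|$ at the left end of the window. By Lemma 2.2, $|\widetilde G'|\in[\kappa/8,8\kappa]$ within distance $1/\lambda$ of the window. Since $|t|\le2B$, we get two pointwise bounds on $E$:
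$$|\widetilde e|\ge\frac\kappa8\min\{|t|,1/\lambda\}\ge\frac{\kappa|t|}{16B\lambda},\qquad|\widetilde e|\le8\kappa|t|+\lambda|\widetilde e||t|.$$
The first bound and (7) give $\kappa\|t\|_2\le16B\lambda\sigma$. Integrating the second, and using (7) with $\|t\|_2\le2B\sqrt{\nu(D)}$, gives
$$\int_E|\widetilde e|\,d\nu\le130B\lambda\sigma\sqrt{\nu(D)}.$$
This proves (6).

*One block.* Fix any $G\in\mathcal L$, and condition on the $n$ contexts of a block, with empirical measure $\nu$. Let $P$ be the orthogonal projection in $\mathbb R^n$ onto the evaluations of $\mathcal W_G$, and let $k\preceq d$ be its rank. Let $P^\circ$ be $P$ with its diagonal set to zero. Define
$$\rho_i=(Y_i-y(X_i))\mathbb 1\{\text{round }i\text{ is selected}\},\qquad Q_G=\frac{\rho^\top P^\circ\rho}{n\pi^2}.$$
The $\rho_i$ are conditionally independent, with means $\pi e_i=\pi e(X_i)$ and variances at most $\pi$. Write $S=\|Pe\|^2/n$ and $b_n=\|e\|^2/n$, so that $S\le b_n$. The conditional mean of $Q_G$ is $S-n^{-1}\sum_iP_{ii}e_i^2$, and
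$$0\le\frac1n\sum_iP_{ii}e_i^2\le\min\{k/n,b_n\}\le\sqrt{kb_n/n}\preceq\tau+\sqrt d\,\pi b_n.$$
Since $\|P^\circ e\|^2\le2nS+2k$ and $\|P^\circ\|_F^2\le k$, the conditional variance is at most
$$\frac{4\pi^3\|P^\circ e\|^2+2\pi^2\|P^\circ\|_F^2}{n^2\pi^4}\le\frac{8S}{n\pi}+\frac{10k}{(n\pi)^2}.$$
By Chebyshev's inequality, $Q_G$ is within $S/2+\Xi^C\tau$ of its conditional mean with probability at least $0.99$.

By Markov's inequality, both $b_n\le100\,\mathbb Ee^2$ and $\nu(D)\le100\,\mathbb P(D)$ hold with probability at least $0.98$. If $\mathbb E|e|\ge400/n$, Chebyshev's inequality also gives $\|e\|_{L^1(\nu)}\ge\mathbb E|e|/2$ with probability at least $0.99$. If $\mathbb E|e|<400/n$, the second inequality in (3) is automatic, because $\mathbb E|e|\le\mathbb P(D)$.

Hence, with probability at least $0.96$, the quantity $\max\{Q_G,0\}$ satisfies the first inequality in (3). By (6), it also satisfies the second if $G=G_p^*$.

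*Amplification.* For each $G$, take the median of $\max\{Q_G,0\}$ over an odd number of blocks exceeding $C\log(T|\mathcal L|)$. Let $Q$ be the largest of these medians. Hoeffding's inequality and a union bound over $\mathcal L$ give (3). $\square$

## B Proofs for Section 5.1

Suppose $\widehat f$ is $\epsilon$-accurate with function $u$. Comparing any price with the true optimal price and with the estimated optimal price gives
$$\widehat\Delta_p\le\tfrac54\Delta_p+2u,\qquad\Delta_p\le\tfrac43(\widehat\Delta_p+2u).\tag{8}$$

### B.1 Proof of Lemma 5.1

The constants hidden in this proof do not depend on $C_0$. At each level $g$,
$$\sum_{R:\,g_R=g}|A_R|\le M|\mathcal G_g|.$$
There are $O(\ell)$ levels, so the number of tasks is $\preceq K$. Since $K\le T^{1/3}+1$, all the probability bounds used below hold together with probability at least $1-T^{-4}$.

The epoch finishes, so $n\le T$. In Variant II this gives $\sqrt dK'/\epsilon^2\le T\le\sqrt dK'^3$, and hence
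$$1/\epsilon\le K'.\tag{9}$$

*Step 1: coarse rectangles.* Apply Lemma 3.3 with the response and the predictors multiplied by the indicator of the task. It gives $\pi_R\mathbb E[\mathbb 1_{D_R}(\bar f_{R,p}-f_p^*)^2]\preceq H/n$. Since $\psi_g(u)\le u^2/g$, equation (5) shows that $R$ contributes $\preceq H|A_R|/(n\epsilon)$ to $\mathcal E(f^*)$.

In Variant I, $\sum|A_R|\preceq K$. In Variant II, coarse levels exceed $\epsilon\sqrt d$, so (9) gives $\sum|A_R|\preceq1/(\epsilon\sqrt d)\le K'/\sqrt d$ over coarse rectangles. In both cases their total contribution is $\preceq\Gamma/(n\epsilon)$.

*Step 2: fine rectangles.* Fix a stage, and consider only rectangles with $A'_R$ nonempty. Put
$$b_{R,p}=\mathbb E[\mathbb 1_{D_R}(\widetilde f_p-f_p^*)^2],\qquad b_R=\pi_R\sum_{p\in A_R'}b_{R,p},\qquad\tau_R=\frac{\sqrt d}{n\pi_R}.$$
Lemma 3.3 for the class $\mathcal M$ gives $\sum_Rb_R\preceq(K+d)/n\preceq K'/n$. By (5), (9) and $|\mathcal G_g|=O(1/g)$,
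$$\sum_R\tau_R=\frac{M\sqrt d}{n\epsilon}\sum_Rg_R|A_R'|\preceq\frac{\Gamma}n.$$

For a retired price $p$, the statistic $Q_{R,p}$ is at most twice the average of the statistics over $A_R'$. Since $R$ is fine, (5) gives $1/|A_R'|\le M\sqrt d\,\pi_R$. The first inequality in (3) therefore yields $Q_{R,p}\preceq\tau_R+\sqrt d\,b_R$. The second then yields
$$\mathbb E[\mathbb 1_{D_R}|\widetilde f_p-f_p^*|]\preceq\sqrt{\mathbb P(D_R)(\tau_R+\sqrt d\,b_R)}.$$
Take the maximum over retired prices and sum over $R$. By Cauchy–Schwarz and $\sum_R\mathbb P(D_R)\le M$, the sum is $\preceq\sqrt{\Gamma/n}$.

Every price retires in one of the $O(\ell)$ stages, and $\psi_g(u)\le|u|$. Together with Step 1, this proves
$$\mathcal E(f^*)\preceq\eta:=\frac{\Gamma}{n\epsilon}+\sqrt{\frac\Gamma n}.$$

*Step 3: projection.* Write each sum of maxima as a maximum over choices $(p_R)\in\prod_RA_R$. The logarithm of the number of such choices is at most $\sum_R|A_R|\preceq K$. For a fixed choice and a fixed model, the integrand lies in $[0,M]$. The last block is fresh, so Hoeffding's inequality gives
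$$\max_{f\in\mathcal M}|\mathcal E_n(f)-\mathcal E(f)|\preceq\sqrt{(K+H)/n}\preceq\eta$$
with probability at least $1-T^{-5}$. The output $f^+$ thus has $\mathcal E(f^+)\preceq\eta$. Define
$$v(x)=\sum_R\mathbb 1_{D_R}(x)\max_{p\in A_R}\psi_{g_R}\big(f_p^+(x)-f_p^*(x)\big).$$
Lemma 3.2 and (2) give
$$\mathbb Ev\preceq\mathcal E(f^+)+\mathcal E(f^*)+KT^{-10}\preceq\eta.$$
Since $\eta\le2\epsilon\,\Xi^{-C_0/2}$, a large enough $C_0$ ensures $\mathbb Ev\le\epsilon/300$.

*Step 4: accuracy.* Fix $(p,x)$, and let $g$ be the smallest level with $g\ge\widehat\Delta_p(x)$. By (8),
$$g\le\epsilon+2\widehat\Delta_p(x)\le\epsilon+\tfrac52\Delta_p(x)+4u(x).$$
By (4), $\widehat\Delta_{p^g}(x)\le2g$, so a rectangle of level $g$ contains $(p^g,x)$. Then (2) and (4) give, at $x$,
$$|f_p^+-f_p^*|\le0.03g+100v\le\tfrac14\Delta_p+(0.03\epsilon+0.12u+100v).$$
The term in parentheses does not depend on $p$, and its mean is less than $\epsilon/2$. $\square$

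### B.2 Proofs of Theorems 5.2 and 5.3

There are $O(\ell)$ epochs. By Lemma 5.1, all of them start from accurate models, except with probability at most $T^{-3}$.

Under (5), the expected estimated gap of the posted price is at most $M\epsilon$ at every context. By (8), an epoch that starts from an accurate model has expected regret $\preceq\epsilon$ per round. Its length $T_l\le T$ satisfies $T_l\preceq\Gamma/\epsilon^2$, so its regret is $\preceq\sqrt{\Gamma T}$. The same bound holds for the sum over epochs.

If the grid was thinned, add $T/K'$. Variant I then gives $\min\{\sqrt{KHT},H^{1/3}T^{2/3}\}$, and Variant II gives $d^{1/6}T^{2/3}$, each up to a factor $\Xi^C$. Finally, $\sqrt{KdT}\le d^{1/6}T^{2/3}$ exactly when $K\le(T/d^2)^{1/3}$. $\square$

## C Proof of Theorem 5.4

### C.1 Reduction to a detection problem

Consider a law of contexts, $N$ scores $z_v$, a link $G$ and a number $q\in[0,1]$. Put $h_v(x)=G(z_v(x))-q$.

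An *$(n,b)$-experiment* lasts $T$ rounds. After seeing the past and $X_t$, the experimenter takes a possibly random action. The action determines $\mu_t\in[1/10,1/3]$ and $b_t\in[0,2b]$. A round with $b_t>0$ is a *probe*, and at most $n$ probes are allowed. The response is Bernoulli, with mean $\mu_t$ under $\mathbb P_0$ and mean $\mu_t+b_th_v(X_t)$ under $\mathbb P_v$.

The family is *$(n,b)$-hidden* if, uniformly over these experiments,
$$\mathrm{TV}\Big(\mathbb P_0,\ N^{-1}\sum_v\mathbb P_v\Big)=o(1).$$

**Lemma C.1.** *Suppose $\mathbb P(h_v(X)\ge3/8)\ge q_1$ for every $v$. Let $1\le m\le K-1$ and $bm\le1/\ell$, and suppose $n=\lfloor Tq_1/(4m)\rfloor\to\infty$. If the family is $(n,b)$-hidden, then every policy has regret at least $cbTq_1$ on some instance of (1). This instance uses one of the given scores and satisfies (A3) with $L_0=1$.*

*Proof.* Choose grid points $p_0,\ldots,p_m$ at mutual distances at least $1/(8m)$. The tents $w_j(p)=(1-16m|p-p_j|)_+$ are positive on disjoint sets. For $1\le j\le m$, define
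$$S^0(p)=\frac1p\Big(\frac18+\frac b4w_0(p)\Big),\qquad S^{j,v}(p\mid x)=S^0(p)+\frac bpw_j(p)h_v(x).$$

To realize $S^{j,v}$ in model (1), put $\underline S=S^0-qbw_j/p$ and $\overline S=S^0+(1-q)bw_j/p$. On $[1/2,1]$, both functions differ from $1/(8p)$ by $O(bm)=o(1)$ in Lipschitz norm. Hence both are decreasing and 1-Lipschitz, with values in $[1/10,1/3]$.

Let $W$ generate the link $G$, and let $U$ be an independent uniform variable on $[0,1]$. The type $\omega=(U,W)$ has baseline
$$S_\omega(p)=\begin{cases}1,&U<\underline S(p),\\ e^{-W},&\underline S(p)\le U<\overline S(p),\\0,&\text{otherwise.}\end{cases}$$
This baseline is nonincreasing in $p$ and produces $S^{j,v}$. Its links are convex combinations of $\underline S$ and $\overline S$, so (A3) holds. Taking $\underline S=\overline S=S^0$ realizes $S^0$.

Let $N_j$ count the rounds with $w_j(P_t)>0$. Under $S^0$, each such round loses $b/4$. If $\sum_{j\ge1}\mathbb E_0N_j\ge mn/4$, the regret under $S^0$ is at least $bmn/16$, and we are done.

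Otherwise, some $j$ has $\mathbb P_0(N_j<n)\ge3/4$. Switching the signal off after the $n$th probe does not affect this event. Since the family is hidden, for some $v$ the event has probability at least $3/4-o(1)$ under $S^{j,v}$.

With probability $1-o(1)$, at least $Tq_1/2$ rounds have $h_v(X_t)\ge3/8$. In those rounds, any price outside tent $j$ loses at least $b/8$. On $\{N_j<n\}$, such a loss occurs at least $Tq_1/4$ times. $\square$

*The constant family.* Take the single score $0$, the link $G(z)=1/(1+e^z)$ and $q=0$. This link corresponds to an exponential $W$. Here $q_1=1$. For $m\le T^{1/3}$ and $b=\ell^{-1}\sqrt{m/T}$, the Kullback–Leibler divergence is $O(nb^2)=o(1)$. Lemma C.1 therefore gives
$$\mathrm{Reg}(T)\ge c\,\ell^{-1}\sqrt{mT}.\tag{10}$$

### C.2 Stopped likelihood ratios

In an $(n,b)$-experiment, put
$$\xi_t=\frac{b_t(Y_t-\mu_t)}{\mu_t(1-\mu_t)},\qquad\sigma_t^2=\frac{b_t^2}{\mu_t(1-\mu_t)}\le50b^2.$$
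Under $\mathbb P_0$, the variable $\xi_t$ has conditional mean zero and conditional variance $\sigma_t^2$.

Let $L_v(t)$ be the likelihood ratio $\prod_{i\le t}(1+\xi_ih_v(X_i))$, stopped when it first exceeds $N^{1/4}$. Call $v$ *alive* until then. Since $b\le1/\ell$, we always have $L_v\le2N^{1/4}$. Define
$$\bar h_t=\frac1N\sum_{v\text{ alive}}L_v(t-1)h_v(X_t),\qquad\chi^2=\mathbb E_0\Big(\frac1N\sum_vL_v(T)\Big)^2-1=\mathbb E_0\sum_t\sigma_t^2\bar h_t^2.$$
The last identity is the orthogonality of martingale increments.

Let $\mathbb P_v'$ have density $L_v(T)$ with respect to $\mathbb P_0$. Bounding each conditional divergence by the corresponding chi-square divergence gives
$$\mathcal K:=\frac1N\sum_v\mathrm{KL}(\mathbb P_v',\mathbb P_0)\le\frac1N\sum_v\mathbb E_v'\sum_t\sigma_t^2h_v(X_t)^2\mathbb 1\{v\text{ alive}\}.\tag{11}$$
The laws $\mathbb P_v$ and $\mathbb P_v'$ agree until $v$ is stopped. Also $\mathbb E_v'(\log L_v(T))_-\le1$. Applying Markov's inequality to $(\log L_v(T))_+$ therefore gives
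$$\mathrm{TV}\Big(\mathbb P_0,\frac1N\sum_v\mathbb P_v\Big)\le\sqrt{\chi^2}+\frac{4(\mathcal K+1)}{\log N}.\tag{12}$$

### C.3 Proof of part 1

Let $m=\min\{K-1,\lfloor(T/H)^{1/3}\rfloor\}$. If $H<\ell^2$, the claim follows from (10).

Otherwise, let $X$ be uniform on $\{-1,1\}^{\lfloor H\rfloor}$. For each nonempty set $v$ of coordinates, put $z_v(x)=-2\prod_{i\in v}x_i$. Take $G(z)=1/(1+e^z)$ and $q=1/2$. Then
$$h_v(x)=\tfrac12\tanh(1)\prod_{i\in v}x_i.$$
These functions are orthogonal. Since $\frac12\tanh(1)>3/8$, we may take $q_1=1/2$.

Let $b=\ell^{-1}\sqrt{mH/T}$, so that $bm\le1/\ell$. By orthogonality, $\mathbb E_0\bar h_t^2\le4N^{-1/2}$, and so $\chi^2\le4TN^{-1/2}=o(1)$. By (11), $\mathcal K\le50nb^2=o(H)$. Hence the family is hidden by (12), and Lemma C.1 gives regret at least $c\ell^{-1}\sqrt{mHT}$. $\square$

### C.4 A hidden family of linear scores

**Lemma C.2.** *Let $\ell^6\le d\le T$ and $X\sim\mathcal N(0,I_d)$. Let $\phi:\mathbb R\to[0,1]$ have standard Gaussian mean $q=d^{-1/2}$. There is a finite set of unit vectors $v$ such that the family $h_v(x)=\phi(v^\top x)-q$ is $(n,b)$-hidden whenever $b\le1/\ell$ and $nb^2\le d^{3/2}\ell^{-8}$.*

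*Proof.* The experimenter chooses which contexts to probe, so we cannot compute $\chi^2$ as for a fixed design. We bound it by a potential that decreases with the number of probes remaining.

*Step 1: the vectors.* Put $r=\lceil3\ell\rceil$, $\rho_*=1/(4r^2)$ and $N=\lfloor\exp(d\rho_*^2/8)\rfloor$. Then $\log N\asymp d\ell^{-4}\ge\ell^2$.

Draw $N$ vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$, and write $\rho_{vw}=v^\top w$. For two different draws, $\mathbb P(|\rho_{vw}|>\rho_*)\le2e^{-d\rho_*^2/2}$ and $\mathbb Ee^{d\rho_{vw}^2/4}\le\sqrt2$. By a union bound and Markov's inequality, some realization satisfies
$$\max_{v\ne w}|\rho_{vw}|\le\rho_*,\qquad N^{-2}\sum_{v\ne w}e^{d\rho_{vw}^2/4}\le3.\tag{13}$$

*Step 2: a bound at a fresh context.* Let $(c_{vw})$ be a positive semidefinite matrix with nonnegative entries. Put
$$\mathsf O=\sum_{v\ne w}c_{vw}|\rho_{vw}|,\qquad\mathsf D=\sum_vc_{vv}.$$
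We claim that, with probability at least $1-2T^{-3}$,
$$\sum_{v,w}c_{vw}h_v(X)h_w(X)\le C_1q^2r^2\,\mathsf O+r^{2r}\,\mathsf D.\tag{14}$$

We use Gaussian hypercontractivity [12, Chapter 5]: a polynomial $F$ of degree $j$ in a Gaussian vector satisfies $\|F\|_{L^r}\le(r-1)^{j/2}\|F\|_{L^2}$ for $r\ge2$. By Minkowski's inequality, the same holds for polynomials with values in a Euclidean space.

Expand $\phi-q=\sum_{j\ge1}\alpha_j\mathrm{He}_j$ in orthonormal Hermite polynomials. Then $\sum_j\alpha_j^2\le1$. Hölder's inequality and $q\ge1/T$ give
$$|\alpha_j|\le q^{1-1/r}r^{j/2}\le2qr^{j/2}.$$

Choose vectors $\mathbf a_v$ with Gram matrix $(c_{vw})$. The left side of (14) equals $|\sum_jF_j|^2$, where $F_j=\alpha_j\sum_v\mathrm{He}_j(v^\top X)\mathbf a_v$. The $F_j$ are orthogonal, and
$$\mathbb E|F_j|^2=\alpha_j^2\sum_{v,w}c_{vw}\rho_{vw}^j\le\alpha_j^2(\rho_*^{j-1}\mathsf O+\mathsf D).$$
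Since $r\sqrt{\rho_*}=1/2$, it follows that
$$\Big\|\sum_{j\le r}F_j\Big\|_{L^r}\le4qr\sqrt{\mathsf O}+r^{1+r/2}\sqrt{\mathsf D},\qquad\mathbb E\Big|\sum_{j>r}F_j\Big|^2\le\rho_*^r\,\mathsf O+\mathsf D.$$
Apply Markov's inequality to the $r$th moment of the first sum and to the second moment of the second, each with failure probability $T^{-3}$. Since $T^3\rho_*^r\le q^2$ for large $T$, this proves (14).

*Step 3: the potential.* Let $\delta=50C_1b^2r^2d^{-3/2}$. Let $\theta_t$ be $\delta$ times the number of probes still allowed after round $t$, so that $\theta_0=n\delta=O(\ell^{-6})$. Define
$$\kappa_\theta(v,w)=\exp\{\theta(1+d\rho_{vw}^2)\},\qquad\Phi_t=N^{-2}\sum_{v,w}L_v(t)L_w(t)\kappa_{\theta_t}(v,w).$$
For $0\le\theta\le\theta_0$, the kernel $\kappa_\theta$ is positive semidefinite by the Schur product theorem. Its entries are at least one, and its diagonal is at most $N^{1/8}$.

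If a probe remains before round $t$, set
$$c_{vw}=N^{-2}L_v(t-1)L_w(t-1)\,\kappa_{\theta_{t-1}-\delta}(v,w)\,\mathbb 1\{v,w\text{ alive}\}.$$
This matrix is determined before $X_t$ is drawn. It satisfies $r^{2r}\mathsf D\le4r^{2r}N^{-3/8}\le T^{-3}$.

Modify the experiment by setting $b_t=0$ whenever (14) fails at $X_t$. Contexts are fresh under every hypothesis, so this changes each law by at most $2T^{-2}$ in total variation. All likelihood ratios now refer to the modified experiment.

A round without a probe leaves $\Phi$ unchanged. In a round with a probe, condition on everything except $Y_t$. Using (14) and $|\rho|\le(1+d\rho^2)/\sqrt d$, the conditional mean of $\Phi_t$ under $\mathbb P_0$ is at most
$$N^{-2}\sum_{v,w}L_v(t-1)L_w(t-1)\,\kappa_{\theta_{t-1}-\delta}(v,w)\big\{1+\delta(1+d\rho_{vw}^2)\big\}+T^{-3}.$$
This is at most $\Phi_{t-1}+T^{-3}$. By (13) and Jensen's inequality,
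$$1+\chi^2\le\mathbb E_0\Phi_T\le\Phi_0+T^{-2}\le N^{-7/8}+e^{\theta_0}3^{4\theta_0}+T^{-2}=1+o(1).$$

*Step 4: stopping is unlikely.* We have $h_v^2\le|h_v|\le h_v+2q$. Insert this in (11), change measure to $\mathbb P_0$, and apply Cauchy–Schwarz:
$$\mathcal K\le\mathbb E_0\sum_t\sigma_t^2\bar h_t+100qnb^2\le\sqrt{50nb^2\chi^2}+100qnb^2.$$
The right side is $O(d^{3/4}\ell^{-4}+d\ell^{-8})=o(\log N)$. The lemma follows from (12). $\square$

### C.5 Proof of part 2

Let $m=\min\{K-1,\lfloor(T/d^2)^{1/3}\rfloor\}$. It suffices to prove regret at least $c\ell^{-4}\sqrt{mdT}$. If $d<\ell^6$, this follows from (10).

Otherwise, take the vectors of Lemma C.2 and the scores $z_v(x)=-\ell\,v^\top x$. Let $W$ be exponential with mean $e^{\ell u_0}$. Then $G(z_v(x))=\phi(v^\top x)$, where
$$\phi(u)=\frac1{1+e^{\ell(u_0-u)}}.$$
Choose $u_0>0$ so that $\phi$ has Gaussian mean $q=d^{-1/2}$. We have $u_0<\ell/3$, since otherwise $q\le e^{-\ell^2/72}+e^{-\ell^2/6}<1/T$.

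Let $\varphi$ be the standard normal density, and put $q_1=\int_{u_0}^\infty\varphi$. Since $\phi\ge1/2$ beyond $u_0$, we have $q_1\le2q$. Conversely, $\varphi(u_0-t)\le\varphi(u_0)e^{u_0t}$ and $\varphi(u_0)\le(u_0+1)q_1$. Therefore
$$q\le q_1+\int_0^\infty e^{-\ell t}\varphi(u_0-t)\,dt\le q_1+\frac{(u_0+1)q_1}{\ell-u_0}\le2q_1.$$
On the event $v^\top X\ge u_0$, which has probability $q_1$, we have $h_v\ge1/2-q\ge3/8$.

Set $b=\ell^{-4}d\sqrt{m/T}$ and $n=\lfloor Tq_1/(4m)\rfloor$. Then $bm\le\ell^{-4}$, $n\to\infty$ and $nb^2\le d^{3/2}\ell^{-8}$. Lemmas C.1 and C.2 give regret at least
$$cbTq_1\ge c'\ell^{-4}\sqrt{mdT}.$$

Finally, condition the context law of this instance on $|v^\top X|\le\ell$ and $\|X\|_2\le T$, so that (A2) holds. The excluded event has probability $O(e^{-\ell^2/2})$, so the regret changes by $o(1)$. $\square$
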